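# A Short Proof Of Global Convergence For A Modified Dai-Yuan Conjugate Gradient Method

Claude

*Autonomous unpublished manuscript*

**Abstract**

Liu, Cheng and Li showed that their modification of the Dai-Yuan method, with Wolfe steps, either stops at a stationary point or satisfies $\liminf\|g_k\|=0$, provided that on the initial level set the objective is bounded and its gradient is Lipschitz. We give a short self-contained proof consisting of one orthogonal decomposition and one telescoping sum. It needs no separate descent argument, no Zoutendijk lemma and no divergent series. It also covers their hybrid method and bounds the smallest of the first $N$ gradient norms in terms of the function values.

## 1 Introduction

Let $f:R^n\to R$ be continuously differentiable, with gradient $g$. A conjugate gradient method for minimizing $f$ generates points

$$x^{(k+1)}=x^{(k)}+\alpha_kd_k \tag{1}$$

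along the directions

$$d_1=-g_1,\qquad d_k=-g_k+\beta_kd_{k-1}\quad(k>1). \tag{2}$$

We write $f_k=f(x^{(k)})$, $g_k=g(x^{(k)})$ and $y_k=g_k-g_{k-1}$, and $\|\cdot\|$ denotes the Euclidean norm. The stepsizes $\alpha_k>0$ satisfy Wolfe's conditions

$$f_{k+1}\le f_k+\rho\alpha_kg_k^Td_k,\qquad g_{k+1}^Td_k\ge\sigma g_k^Td_k, \tag{3}$$

with fixed $0<\rho<\sigma<1$.

In 1999, Dai and Yuan [2] proved global convergence under (3) for the choice

$$\beta_k^{DY}=\frac{\|g_k\|^2}{d_{k-1}^Ty_k}.$$

In 2001 [3], they extended this to a range of multiples of $\beta_k^{DY}$ that includes $0\le\beta_k\le\beta_k^{DY}$. In 2011, Liu, Cheng and Li [4] studied the parameter

$$\beta_k^{NEW}=\frac{\|g_k\|^2}{\mu|d_{k-1}^Tg_k|+d_{k-1}^Ty_k} \tag{4}$$

with $\mu>1$, which lies in that range and also gives sufficient descent. Their main result is its global convergence [4, Theorem 1].

The proof in [4] follows that of [2], which is the simplest earlier proof known to us. One first proves descent, then compares $\beta_k$ with a ratio of directional derivatives, and then estimates $\|d_k\|^2$ by completing a square. Finally, a harmonic series contradicts Zoutendijk's lemma [10]. The recent theorem of Lucambio Pérez and Prudente for vector problems [5, Theorem 4.3] ends with the same contradiction.

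In this note we scale every direction so that $f$ has slope $-1$ along it. The update then becomes a sum of two orthogonal vectors, from which descent and the length estimate can both be read off. Multiplying that estimate by $f_k-\lim_j f_j$ makes it telescope. Section 2 contains the whole proof, Section 3 treats the hybrid method of [4], and Section 4 compares the argument with earlier ones and credits its ingredients.

## 2 Algorithm and Convergence

Throughout, we assume that $f$ is bounded below on the level set $L_1=\{x\mid f(x)\le f_1\}$, and that for some $L>0$,

$$\|g(x)-g(y)\|\le L\|x-y\|\qquad(x,y\in L_1).$$

The set $L_1$ need not be bounded or convex. We allow any $\mu\ge0$ in (4), and its value may change from one iteration to the next. The algorithm is as follows.

Step 1. Choose $x^{(1)}$ and put $k=1$.

Step 2. Stop if $g_k=0$. Otherwise form $d_k$ from (2) and (4).

Step 3. Take any $\alpha_k>0$ satisfying (3), form $x^{(k+1)}$ from (1), increase $k$ by one and return to Step 2.

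It is classical that Wolfe stepsizes exist along every descent direction of a continuously differentiable function that is bounded below [7, Lemma 3.1]. This fact is needed only to carry out Step 3.

Whenever $d_k$ is a descent direction, that is, $g_k^Td_k<0$, put

$$u_k=\frac{d_k}{|g_k^Td_k|},\qquad \lambda_k=\alpha_k|g_k^Td_k|,$$

and let $u_0=0$. Then $g_k^Tu_k=-1$ and $x^{(k+1)}=x^{(k)}+\lambda_ku_k$, and (3) becomes

$$f_k-f_{k+1}\ge\rho\lambda_k,\qquad u_k^Ty_{k+1}\ge1-\sigma. \tag{5}$$

LEMMA 1. Until the algorithm stops, each $d_k$ is a well defined descent direction, and

$$\|u_k\|^2\le\|u_{k-1}\|^2+\frac1{\|g_k\|^2}. \tag{6}$$

PROOF. For $k=1$ this is clear, as $u_1=-g_1/\|g_1\|^2$. Let $k>1$ and suppose that $d_{k-1}$ is a descent direction. Decompose

$$u_{k-1}=p+t\,\frac{g_k}{\|g_k\|^2},\qquad p\perp g_k,\quad t=g_k^Tu_{k-1}.$$

The vector $\beta_k^{NEW}d_{k-1}$ does not change when $d_{k-1}$ is replaced by its positive multiple $u_{k-1}$. After this replacement the denominator in (4) is $D=\mu|t|+u_{k-1}^Ty_k=1+\mu|t|+t$, which is positive by (5). Therefore

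$$d_k=-g_k+\frac{\|g_k\|^2}{D}\,u_{k-1}=\frac{(1+\mu|t|)\|g_k\|^2}{D}\left(\frac{p}{1+\mu|t|}-\frac{g_k}{\|g_k\|^2}\right). \tag{7}$$

The vector in large parentheses has inner product $-1$ with $g_k$, and the factor before it is positive. So $d_k$ is a descent direction and that vector is $u_k$. Its two terms are orthogonal and $\|p\|\le\|u_{k-1}\|$, so (6) follows from Pythagoras' theorem. ∎

THEOREM 1 (Global convergence). Let $\mu\ge0$, and suppose that on $L_1$ the function $f$ is bounded below and $g$ is $L$-Lipschitz. Then either the algorithm stops at a stationary point, or $\liminf\|g_k\|=0$. In the second case $f_*=\lim f_k$ is finite, and for every $N\ge1$,

$$\min_{k\le N}\|g_k\|^2\le\frac{L}{\rho(1-\sigma)}\cdot\frac1N\sum_{k=1}^N(f_k-f_*). \tag{8}$$

PROOF. Suppose that the algorithm does not stop. By (5), $f_k$ decreases. Hence the iterates lie in $L_1$, the limit $f_*$ is finite, and $F_k=f_k-f_*$ decreases to $0$. By (5) and the Lipschitz condition,

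$$1-\sigma\le u_k^Ty_{k+1}\le L\lambda_k\|u_k\|^2\le\frac L\rho\,(F_k-F_{k+1})\|u_k\|^2. \tag{9}$$

With $c=\rho(1-\sigma)/L$, inequalities (9) and (6) give

$$c+F_{k+1}\|u_k\|^2\le F_k\|u_k\|^2\le F_k\|u_{k-1}\|^2+\frac{F_k}{\|g_k\|^2}. \tag{10}$$

Sum the outer inequality over $k=1,\dots,N$. The nonnegative terms $F_k\|u_{k-1}\|^2$ telescope and $u_0=0$, so

$$cN\le\sum_{k=1}^N\frac{F_k}{\|g_k\|^2}.$$

This implies (8), whose right side tends to $0$ because $F_k\to0$. Since no $g_k$ is zero, $\liminf\|g_k\|=0$. ∎

The case of a constant $\mu>1$ contains Theorem 1 of [4]. If Step 2 uses the test $\|g_k\|<\varepsilon$ with $\varepsilon>0$, as in [4], it follows that the algorithm stops after finitely many steps.

## 3 Hybrid Algorithm

The hybrid method of [4] replaces (4) by

$$\beta_k^{mix}=\begin{cases}\beta_k^{DY}&\text{if }|\beta_k^{DY}|\le\beta_k^{NEW}\text{ and }g_k^Td_{k-1}<0,\\ \beta_k^{NEW}&\text{otherwise.}\end{cases} \tag{11}$$

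Since $\beta_k^{DY}$ is (4) with $\mu=0$, and $\mu$ was allowed to vary, Section 2 already applies to this method.

THEOREM 2 (Sufficient descent). Fix $\mu>0$, and use either (4) or (11) with stepsizes satisfying (3). Until the algorithm stops,

$$g_k^Td_k<-\frac{\mu}{\mu+1}\|g_k\|^2.$$

PROOF. The case $k=1$ is clear. For $k>1$, (7) gives

$$\frac{-g_k^Td_k}{\|g_k\|^2}=\frac{1+m|t|}{1+m|t|+t},$$

where $m=0$ if $\beta_k^{DY}$ is used and $m=\mu$ otherwise. If $t\le0$, this ratio is at least $1$. If $t>0$, then $m=\mu$, and the ratio is $(1+\mu t)/(1+(\mu+1)t)>\mu/(\mu+1)$. ∎

As $\mu/(\mu+1)>1-1/\mu$, this contains Lemma 1 and Theorem 2 of [4].

THEOREM 3 (Global convergence). Under the hypotheses of Theorem 1, its conclusions hold for any rule that selects $\beta_k^{DY}$ or $\beta_k^{NEW}$ at each iteration, and in particular for (11).

PROOF. Apply Theorem 1, taking $\mu=0$ at the iterations where $\beta_k^{DY}$ is selected. ∎

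We note that for $\mu>0$ the first case of (11), as printed in [4], never occurs, since $g_k^Td_{k-1}<0$ forces $0<\beta_k^{NEW}<\beta_k^{DY}$. Theorem 3 does not depend on the form of the switching test.

## 4 Comparison With Earlier Proofs

Written out in full, the argument of [2] and [4] has five stages:

1. An induction shows that $g_k^Td_k<0$.
2. A computation shows that $\beta_k\le g_k^Td_k/g_{k-1}^Td_{k-1}$, with equality in [2].
3. The recurrence (2) is squared and divided by $(g_k^Td_k)^2$, and a square is completed.
4. Zoutendijk's lemma, $\sum(g_k^Td_k)^2/\|d_k\|^2<\infty$, is proved or quoted.
5. The gradients are assumed to stay away from zero, the estimate from stage 3 is summed, and the series of stage 4 is compared with the harmonic series.

Here the single identity (7) does the work of stages 1 to 3, and stage 2 is never formulated. Stages 4 and 5 are replaced by (9) and the telescoping inequality (10). The proof is direct, and it yields (8) with no further work. The bound (8) is not by itself a rate in $N$, because it depends on how quickly $f_k$ approaches $f_*$.

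Avoiding stage 2 also avoids a slip in [4]. The proof of Theorem 1 there uses the estimate

$$g_k^Td_k\le\frac{d_{k-1}^Tg_{k-1}}{\mu|d_{k-1}^Tg_k|}\,\|g_k\|^2,$$

which fails when $d_{k-1}^Tg_k$ is close to zero. The required bound on $\beta_k$ is nevertheless true, and is obtained correctly in the proof of Theorem 3 of that paper.

Several of our ingredients are known.

- Inequality (6) is the key estimate of Dai and Yuan [2], and (9) is the usual line search estimate behind the results of Wolfe [9] and Zoutendijk [10]. Both are proved above.
- Convergence for all $\mu\ge0$ falls within the range of parameters treated in [3].
- Cheng [1] projects the old direction orthogonally to the new gradient in order to construct a descent method. Neumaier, Kimiaei and Azmi [6] construct a method by taking the nearest direction with a prescribed slope, which is what (7) does when $\mu=0$.
- The product $F_k\|u_{k-1}\|^2$ is analogous to the quotient of a tail of a series by one of its terms, which appears in the converse of Kummer's test [8].

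The contribution of this note is the shorter derivation, namely the use of (7) to analyze the parameter (4) and of (10) to conclude. We have not found this argument in the literature.
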